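# Wall Energies and the Critical Permeability in Phase Field Topology Optimization for Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the porous medium–phase field approximation of the problem of minimizing total potential power plus perimeter in a Stokes flow, with no upper bound on the inverse permeability $\alpha_\epsilon$. In three dimensions, every Γ-limit is the known sharp interface functional plus a contact energy on the wall of the container. Its density lies between zero and the surface tension, and every constant in this range occurs for suitable $\alpha_\epsilon$ and smooth data. In two and three dimensions, the known functional is the Γ-limit for all boundary velocities in $H^s$, $s\ge\frac12$, if and only if $\alpha_\epsilon(t)=O(\epsilon^{-2s-1})$ for each phase value $t>-1$. Here the container is Lipschitz, and of class $C^{\lceil s\rceil}$ if $s>1$.

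**Keywords** Topology optimization · Phase field method · Stokes flow · Brinkman penalization · Contact energy · Γ-convergence

**AMS Subject Classification** 49J45 · 49Q10 · 49Q20 · 35Q35 · 76D07

## 1 Introduction

In topology optimization for fluids one commonly replaces the solid by a porous medium of small permeability, see [4, 11]. Garcke and Hecht [14] combined this idea with a phase field. They minimize

$$\int_\Omega \frac12\alpha_\epsilon(\varphi)|u|^2+\frac\mu2|\nabla u|^2-f\cdot u+\frac{\gamma\epsilon}2|\nabla\varphi|^2+\frac\gamma\epsilon\psi(\varphi)\,dx$$

over designs $\varphi$ and solenoidal velocities $u$ with boundary values $g$. They prove Γ-convergence to a perimeter penalized problem if $\alpha_\epsilon(0)$ stays bounded and $\alpha_\epsilon(-1)=o(\epsilon^{-2/3})$. In the plane, any exponent below one is allowed. The same hypotheses appear in the work on Navier–Stokes flow [15, 16].

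These hypotheses prevent the solid from becoming impermeable too quickly, although impermeability is what the model is meant to approximate. Faster growth is used in computations, for instance $\epsilon^{-4/3}$ for a scalar problem in [18]. In this work we ask what the model converges to when the hypotheses are removed. In three dimensions, each limit problem has the form

$$\min_{(\varphi,u)}\int_{\{\varphi=1\}}\frac\mu2|\nabla u|^2-f\cdot u\,dx+\gamma c_0P_\Omega(\{\varphi=1\})+\gamma c_0\int_{\partial\Omega\cap\{\varphi=-1\}}\theta\,d\mathcal H^{2}$$

with $0\le\theta\le1$. Thus nothing changes inside the container, but the solid may have to pay for touching the wall. We show that this does happen. In two and three dimensions we also find the exact growth condition that excludes it for all $g\in H^s$. For the data considered in [14], the critical order is $\epsilon^{-2}$.

Contact energies are known to result from a boundary term [20] or from a Dirichlet condition on the phase field [21]. Neither is present here. The new term comes from many small inlets and outlets, in the spirit of the "strange term" of Cioranescu and Murat [7].

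For scalar spectral problems, recovery sequences have been built by approximating with smooth sets, see [3, 17]. In our setting, a change of the fluid region must also respect incompressibility. We use two constructions for this. The first reroutes the flow in the irregular part of a design through thin pipes. It adapts the idea of the deformation theorem of Federer and Fleming [12]. The second cuts off a flow by pulling it back under a map that is constant outside a ball. Generic compositions of this kind are familiar from the theory of Sobolev maps, see [5].

The problems are formulated in Sects. 2 and 3. The results are stated in Sect. 4 and proved in Sects. 5–7.

## 2 The Phase Field Problem

We fix $\mu,\gamma>0$ and $\beta\in(-1,1)$, write $\mathcal H:=\mathcal H^{d-1}$, and assume the following throughout.

**(A1)** $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain. Its outer normal is $\mathbf n$.

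**(A2)** $f\in L^2(\Omega)^d$, $g\in H^{1/2}(\partial\Omega)^d$ and $\int_{\partial\Omega}g\cdot\mathbf n\,d\mathcal H=0$.

**(A3)** The functions $\alpha_\epsilon:[-1,1]\to[0,\infty)$ are continuous and nonincreasing, with $\alpha_\epsilon(1)=0$. They satisfy $\alpha_\delta\ge\alpha_\epsilon$ for $\delta\le\epsilon$, and $\alpha_\epsilon(-1)\to\infty$ as $\epsilon\searrow0$.

These are the assumptions of [14] without the two upper bounds on $\alpha_\epsilon$. Let $U$ be the set of solenoidal $u\in H^1(\Omega)^d$ with trace $g$. Put $\Phi:=H^1(\Omega;[-1,1])$, $\psi(t):=\frac12(1-t^2)$, and

$$\mathcal G_\epsilon(\varphi):=\int_\Omega\frac\epsilon2|\nabla\varphi|^2+\frac{\psi(\varphi)}\epsilon\,dx,$$

$$e_\epsilon(\varphi,u):=\frac12\alpha_\epsilon(\varphi)|u|^2+\frac\mu2|\nabla u|^2+\gamma\Big(\frac\epsilon2|\nabla\varphi|^2+\frac{\psi(\varphi)}\epsilon\Big).$$

The objective functional is

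$$J_\epsilon(\varphi,u):=\int_\Omega e_\epsilon(\varphi,u)-f\cdot u\,dx$$

if $(\varphi,u)\in\Phi\times U$ and $\int_\Omega\varphi\le\beta|\Omega|$, and it is $+\infty$ otherwise. It has a minimizer by the direct method.

## 3 Sharp Interface Problems with Wall Energy

We refer to [1] for sets of finite perimeter. We write $P(E;A)$ for the perimeter of $E$ in $A$, and $P_\Omega(E):=P(E;\Omega)$.

A *sharp pair* $(E,u)$ consists of a set $E\subset\Omega$ of finite perimeter and a field $u\in U$ that vanishes a.e. outside $E$. We identify $E$ with $\varphi=2\chi_E-1$. The solid touches the wall in the set

$$\Sigma_E:=\{x\in\partial\Omega:\ \text{the trace of }\chi_E\text{ at }x\text{ is }0\}.$$

Since $u=\chi_Eu$, we have $g=0$ a.e. on $\Sigma_E$. For measurable $\theta:\partial\Omega\to[0,1]$ and $c_0:=\pi/2$ we define

$$J_0^\theta(E,u):=\int_\Omega\frac\mu2|\nabla u|^2-f\cdot u\,dx+\gamma c_0P_\Omega(E)+\gamma c_0\int_{\Sigma_E}\theta\,d\mathcal H$$

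on sharp pairs satisfying the volume constraint, and $J_0^\theta:=+\infty$ otherwise. For $\theta=0$ this is the functional $J_0$ of [14]. For $\theta=1$, the full perimeter of the solid in $\mathbb R^d$ is penalized. We also set

$$Z_g:=\operatorname{supp}g\cap\{g=0\},\qquad \vartheta(t):=\frac1{c_0}\int_{-1}^t\sqrt{1-\tau^2}\,d\tau .$$

## 4 Sharp Interface Limits

Let $X$ be $L^1(\Omega)\times H^1(\Omega)^d$, with the strong topology in the first factor and the weak topology in the second. Γ-convergence is understood sequentially in $X$, see [9]. A bound on $J_\epsilon$ gives bounds on $\int e_\epsilon$ and $\|u\|_{H^1}$. Hence diagonal arguments can be carried out in the metric of $L^1\times L^2$.

The first result describes the possible limits.

**Theorem 1** *Let $d=3$. Every sequence $\epsilon_n\searrow0$ has a subsequence along which $J_{\epsilon_n}$ Γ-converges to $J_0^\theta$, for some measurable $\theta:\partial\Omega\to[0,1]$ that vanishes outside $Z_g$.*

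The second gives the exact growth condition.

**Theorem 2** *Let $d\in\{2,3\}$ and $s\ge\frac12$. If $s>1$, let $\partial\Omega$ be of class $C^{\lceil s\rceil}$. The following are equivalent.*

*(i) $\limsup_{\epsilon\searrow0}\epsilon^{2s+1}\alpha_\epsilon(t)<\infty$ for every $t\in(-1,1]$.*

*(ii) $J_\epsilon$ Γ-converges to $J_0$ for all data in (A2) with $g\in H^s(\partial\Omega)^d$.*

*(iii) $\min J_\epsilon\to\inf J_0$ for all such data.*

The third shows that every constant density occurs.

**Theorem 3** *Let $\partial\Omega$ be smooth, $t_0\in(-1,1]$, and $\alpha_\epsilon(t)=\overline\alpha_\epsilon\,(t_0-t)_+/(1+t_0)$. Suppose that $d=3$ or $t_0=1$. If $s\ge\frac12$ and $\overline\alpha_\epsilon=\epsilon^{-p}$ with $p>2s+1$, there is $g\in H^s(\partial\Omega)^d$ for which $J_\epsilon$ Γ-converges to $J_0^\theta$ with $\theta\equiv\vartheta(t_0)$. If $\overline\alpha_\epsilon=e^{1/\epsilon}$, the same holds with some $g\in C^\infty(\partial\Omega)^d$.*

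**Corollary 1** *Let $d\in\{2,3\}$. Suppose that $\mathcal H(Z_g)=0$, or that $g\in H^s$ and (i) holds in the setting of Theorem 2. Then $J_\epsilon$ Γ-converges to $J_0$. If $J_0\not\equiv+\infty$, minimizers of $J_\epsilon$ converge along subsequences, strongly in $L^1\times H^1$, to minimizers of $J_0$.*

*Remark 1* For $s=\frac12$, condition (i) holds if the Brinkman length $(\mu/\alpha_\epsilon(-1))^{1/2}$ is at least a constant times $\epsilon$. For finitely many parabolic inflow and outflow profiles we have $\mathcal H(Z_g)=0$, so no growth condition is needed. By Theorem 3, smoothness of $g$ cannot replace the condition on $Z_g$. The choice $t_0=0$ gives $\alpha_\epsilon(0)=0$ and $\theta=\frac12$, so boundedness of $\alpha_\epsilon(0)$ does not prevent the wall energy either.

*Remark 2* The proof of Theorem 1 uses that a ring on $\partial\Omega$ is connected. We do not know whether the theorem holds for $d=2$.

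We begin with some preparations.

**Lemma 1** *Let $\epsilon_n\to0$, and let $(\varphi_n,u_n)\in\Phi\times U$ have bounded energies $\int e_{\epsilon_n}(\varphi_n,u_n)$. Along a subsequence, $(\varphi_n,u_n)$ converges in $X$ to a sharp pair $(E,u)$, and $e_{\epsilon_n}(\varphi_n,u_n)\,dx$ converges weakly to a measure $\nu$ on $\overline\Omega$ with*

$$\nu\ge\frac\mu2|\nabla u|^2dx+\gamma c_0|D\chi_E|\quad\text{in }\Omega.$$

*Proof* Compactness and the inequality follow from the theorem of Modica [19], see also [2], and from weak lower semicontinuity. As in [14], (A3) and Fatou's lemma bound $\int\alpha_\delta(2\chi_E-1)|u|^2$ independently of $\delta$. Hence $u=0$ outside $E$. □

The force term is continuous in $X$, and the volume constraint is closed. The constraint may also be ignored when we construct recovery sequences. Indeed, if the limit satisfies it strictly, then so do the approximations for small $\epsilon$. In the case of equality, choose $V\in C_c^\infty(\Omega)^d$ with $\int_E\operatorname{div}V<0$. Transport $E$ by $\mathrm{id}+\tau V$, and $u$ by the associated Piola transform. The constraint becomes strict and $\Sigma_E$ is unchanged. The pairs and their energies converge as $\tau\searrow0$, so a diagonal argument applies.

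We write $\lambda B$ for the concentric dilation of a ball or cube $B$. Constants $c,C$ may depend on $\Omega,\mu,\gamma,s$, and further dependence is shown by a subscript. By (A1) there are $r_0>0$ and $\Lambda\ge4$ with the following standard properties for $x\in\overline\Omega$ and $r<r_0$.

**(L1)** There is a domain $D(x,r)$ between $\Omega\cap B(x,r)$ and $\Omega\cap B(x,\Lambda r)$ that is star-shaped with respect to a ball of radius $r$. It is a ball, or the part of a cylinder above a boundary graph. On these domains the Poincaré, trace and relative isoperimetric inequalities hold with uniform, scale invariant constants. So does Bogovskiĭ's theorem [13, Sect. III.3]: each $F\in L^2$ with mean zero is the divergence of some $w\in H^1_0$ with $\|\nabla w\|_{L^2}\le C\|F\|_{L^2}$.

**(L2)** If $x\in\partial\Omega$, there is a closed ball $Y$ of radius $r$ such that the segment $[p,y)$ lies in $\Omega\cap B(x,\Lambda r)$ for all $p\in Y$ and $y\in\overline\Omega\cap\overline B(x,r)$.

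Finally, for $A\subset\mathbb R^d$ we set

$$q(\tau):=\cos(\min\{\tau,\pi\}),\qquad q_\epsilon^A:=q(\operatorname{dist}(\cdot,A)/\epsilon).$$

The Ginzburg–Landau density of $q_\epsilon^A$ is at most $1/\epsilon$, and it vanishes outside $\{0<\operatorname{dist}(\cdot,A)<\pi\epsilon\}$. Thus a ball of radius $\rho\ge\epsilon$ costs at most $C\rho^{d-1}$. For $d=3$, the $\rho$-neighbourhood of a segment of length at most $r$ costs at most $Cr\rho$ if $\epsilon\le\rho\le r$. If $A$ is bounded, open and smooth, the densities converge weakly to $c_0\mathcal H|_{\partial A}$. We often use that $\mathcal G_\epsilon(\max\{\varphi,\varphi'\})\le\mathcal G_\epsilon(\varphi)+\mathcal G_\epsilon(\varphi')$.

## 5 Recovery Sequences

**Proposition 1** *Every sharp pair $(E,u)$ is the strong limit in $L^1\times H^1$ of pairs $(\varphi_\epsilon,u_\epsilon)\in\Phi\times U$, which can be chosen as follows.*

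*(a) Without further assumptions, $u_\epsilon=0$ a.e. in $\{\varphi_\epsilon<1\}$ and*

$$\limsup_{\epsilon\searrow0}\mathcal G_\epsilon(\varphi_\epsilon)\le c_0P_\Omega(E)+c_0\mathcal H(\Sigma_E\cap\operatorname{supp}g).$$

*(b) In the setting of Theorem 2, if $g\in H^s$ and (i) holds, one can achieve instead*

$$\int_\Omega\alpha_\epsilon(\varphi_\epsilon)|u_\epsilon|^2\to0,\qquad\limsup_{\epsilon\searrow0}\mathcal G_\epsilon(\varphi_\epsilon)\le c_0P_\Omega(E).$$

We need two lemmas. The first says that a set of small perimeter carries little flux.

**Lemma 2** *There is $\kappa_0>0$ with the following property. Let $B$ be a ball of radius $r$ and $p\le\kappa_0r^{d-1}$. Let $E\subset2B$ satisfy $P(E;2B)\le p$ and $|E|\le rp$, and let $w\in H^1(2B)^d$ vanish outside $E$. Then, for all $\lambda$ in a subset of $(1,2)$ of measure at least $\frac12$, we have $w=0$ on $\partial(\lambda B)$ if $d=2$, and*

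$$\Big(\int_{\partial(\lambda B)}|w|\,d\mathcal H\Big)^2\le \frac Cr\Big(\frac pr\Big)^4\int_{2B}|\nabla w|^2\qquad\text{if }d=3.$$

*Proof* Let $r=1$. By slicing and Chebyshev's inequality, the following holds for a set of $\lambda$ of measure at least $\frac12$. The slice of $E$ has measure $a\le6p$ and perimeter at most $6p$ in the sphere, and $\int_{\partial(\lambda B)}|\nabla w|^2\le6\int_{2B}|\nabla w|^2$.

For $d=2$ the perimeter of the slice is an integer. It is therefore zero, and the slice is null. For $d=3$ the isoperimetric inequality on the sphere gives $a\le Cp^2$. Since $w$ vanishes on most of the sphere, the Sobolev–Poincaré inequality there yields

$$\|w\|_{L^1}\le a^{1/2}\|w\|_{L^2}\le Ca^{1/2}\|\nabla w\|_{L^1}\le Ca\|\nabla w\|_{L^2}.\qquad\square$$

The second lemma is the source of the exponent $2s+1$.

**Lemma 3** *Let $s$ and $\Omega$ be as in Theorem 2, and $g\in H^s$. For small $\ell>0$ there is $G_\ell\in H^1(\Omega)^d$ with trace $g$, supported within distance $\ell$ of $\operatorname{supp}g$, such that for each fixed $c>0$*

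$$\int_{N_\ell}|G_\ell|^2+\ell^2|\nabla G_\ell|^2=o(\ell^{2s+1}),$$

*where $N_\ell:=\{y\in\Omega:\mathcal H(\{g=0\}\cap B(y,12\ell))\ge c\ell^{d-1}\}$.*

*Proof* Multiplying $g$ by a partition of unity only enlarges its zero set. After flattening the boundary we may thus work in a half-space. Let $\omega_\rho$ be a radial mollifier supported in $B(0,\rho)$. Define $G_\ell(y',z)$ as $(\omega_z*g)(y')$, cut off at a height that is a small multiple of $\ell$.

Tile $\mathbb R^{d-1}$ by cubes $Q$ of side $\ell$, and put $\|g\|_Q^2:=\|g\|^2_{L^2(30Q)}+\ell[g]^2_{H^{1/2}(30Q)}$. The usual estimate for this extension reads

$$\int_{Q\times(0,\infty)}|G_\ell|^2+\ell^2|\nabla G_\ell|^2\le C\ell\|g\|_Q^2 .$$

Let $\Pi_Q$ be the best approximation of $g$ in this norm by polynomials of degree at most $\lceil s\rceil$. The Bramble–Hilbert lemma [10] gives $\sum_Q\|g-\Pi_Q\|_Q^2\le C\ell^{2s}\|g\|_{H^s}^2$. For $g\in C_c^\infty$ the sum is $O(\ell^{2s+2})$. By density it is $o(\ell^{2s})$ for every $g\in H^s$.

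If a point of $N_\ell\cap\operatorname{supp}G_\ell$ lies above $Q$, then $g$ vanishes on a set $Z$ filling a fixed fraction of $30Q$. By the Remez inequality [6], the supremum on $30Q$ of a polynomial of bounded degree is controlled by its $L^2$ mean on $Z$. Hence

$$\|\Pi_Q\|_Q\le C\|\Pi_Q\|_{L^2(Z)}\le C\|g-\Pi_Q\|_Q .$$

So $\|g\|_Q\le C\|g-\Pi_Q\|_Q$ for these cubes, and we sum over them. □

*Proof of Proposition 1*

**Step 1: A reduction for (a).** Put $S:=\Omega\setminus E$. There are smooth sets $\Omega_k\Subset\Omega$ exhausting $\Omega$ whose perimeters in $\mathbb R^d$ tend to that of $\Omega$, see [22]. For perimeters in $\mathbb R^d$ we have

$$P(S\cap\Omega_k)\le P(S)+P(\Omega_k)-P(S\cup\Omega_k).$$

Lower semicontinuity gives $P(S\cap\Omega_k)\to P(S)$. Thus $|D\chi_{S\cap\Omega_k}|$ converges weakly to $|D\chi_S|$, whose restriction to $\partial\Omega$ is $\mathcal H|_{\Sigma_E}$.

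Let $V\supset\operatorname{supp}g$ be a finite union of open balls with $|D\chi_S|(\partial V)=0$, and put $S_k:=S\setminus(V\setminus\Omega_k)$. The perimeter of $S_k$ on $\Omega\cap\partial V$ is at most $\mathcal H(\partial V\cap\Omega\setminus\Omega_k)\to0$. Therefore

$$\limsup_kP_\Omega(S_k)\le P_\Omega(E)+\mathcal H(\Sigma_E\cap V).$$

Moreover, $(\Omega\setminus S_k,u)$ is a sharp pair. We let $V$ shrink to $\operatorname{supp}g$. It then suffices to prove (a) when $S$ has positive distance from $\operatorname{supp}g$. From now on we treat this case, with $s=\frac12$, together with (b).

**Step 2: The main part of the fluid.** Fix a small $\eta>0$. We claim that there is a bounded smooth open set $O\subset\mathbb R^d$ with

$$\mathcal H(\partial O\cap\overline\Omega)<P_\Omega(E)+\eta,\qquad |(O\cap\Omega)\triangle E|+P(E;\Omega\setminus O)+\int_{\Omega\setminus O}|\nabla u|^2<\eta.\tag{1}$$

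This is a one-sided approximation as in [8]. Extend $\chi_E$ to a compactly supported $BV$ function whose derivative does not charge $\partial\Omega$, and let $v_k$ be its mollifications. By the coarea formula, lower semicontinuity and Fatou's lemma,

$$\liminf_k\mathcal H(\{v_k=\tau\}\cap\overline\Omega)=P_\Omega(E)\quad\text{for a.e. }\tau\in(0,1).$$

Take such a $\tau<\frac12$ that is a regular value of every $v_k$. We have $v_k\to\frac12$ on the reduced boundary of $E$ in $\Omega$, and $\nabla u=0$ a.e. outside $E$. Hence $O=\{v_k>\tau\}$ satisfies (1) for a suitable $k$.

Let $K\geq1$ be a large constant, depending only on $\Omega$, and put $M:=6\Lambda^2K$. Let $O_h$ be the $2Mh$-neighbourhood of $O$. We fix $h>0$ so small that $O_h$ is smooth and satisfies (1), and that (L1) applies at all radii up to $Mh$.

**Step 3: A covering.** For small $\epsilon$ put

$$\ell:=\epsilon/\eta,\qquad r(x):=\min\Big\{h,\ \ell+\frac{\operatorname{dist}(x,\partial\Omega)}{4M}\Big\}.$$

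Cover $\overline\Omega$ by finitely many balls $B_i=B(x_i,r_i)$, with $x_i\in\overline\Omega$ and $r_i=r(x_i)$, such that the balls $\frac15B_i$ are disjoint. If $MB_i$ meets $MB_j$, then $r_j\le2r_i$. So the balls $MB_i$ have bounded overlap. Also

$$\sum_ir_i^{d-2}\le C\int_\Omega r(x)^{-2}dx\le C(h^{-2}+\ell^{-1}).\tag{2}$$

Write $i\sim j$ if $2B_i$ meets $2B_j$. By (A1), there are points $y_i$ with $B(y_i,cr_i)\subset\Omega\cap B_i$. If $K$ is large, then for $i\sim j$ there is a path $\Gamma_{ij}$ from $y_i$ to $y_j$, made of at most three segments, whose $cr_i$-neighbourhood lies in $\Omega\cap KB_i$. Near the boundary one goes up, across and down in a graph chart.

Set

$$D_i:=D(x_i,Kr_i),\qquad p_i:=P(E;D_i),\qquad b_i:=\int_{D_i}|\nabla u|^2 .$$

For a small $\kappa=\kappa(\Omega)$, call $i$ *dry* if

$$MB_i\cap O=\emptyset,\qquad p_i\le\kappa r_i^{d-1},\qquad |E\cap B_i|\le\tfrac12|\Omega\cap B_i|,$$

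and *wet* otherwise. By (1), $\sum_{\rm dry}(p_i+b_i)\le C\eta$. For dry $i$, (L1) gives

$$|E\cap D_i|\le Cr_ip_i,\qquad\int_{D_i}|u|^2\le Cr_i^2b_i,\qquad\mathcal H(\partial\Omega\cap KB_i\setminus\Sigma_E)\le Cp_i.\tag{3}$$

Let $G=G_\ell$ be given by Lemma 3, and put $a_i:=\int_{\Omega\cap2B_i}|\nabla G|^2+\ell^{-2}|G|^2$. If $a_i\ne0$, then $\operatorname{dist}(x_i,\partial\Omega)\le3r_i$ and $r_i\le2\ell$. If $i$ is also dry, the last bound in (3) shows that $\Omega\cap2B_i\subset N_\ell$. Hence

$$\ell^2\sum_{\rm dry}a_i=o(\ell^{2s+1}).\tag{4}$$

In case (a) this sum is zero for small $\epsilon$, because every dry ball meets $S$.

**Step 4: Fluxes.** Put

$$\zeta(x):=\min\Big\{1,\ \min_{i\text{ wet}}\big(|x-x_i|/r_i-2\big)_+\Big\},\qquad v:=\zeta(u-G)\in H^1_0(\Omega)^d,$$

and extend $v$ by zero. It vanishes on $2B_i$ for wet $i$. By (3), $\int_{2B_i}|\nabla v|^2\le C(b_i+a_i)$ for dry $i$.

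For dry $i$ we apply Lemma 2 to $E$ and $u$, with $p=Cp_i$. If $2B_i\not\subset\Omega$, we first reflect both across the boundary graph. For large $K$ this uses only their values in $D_i$. We choose $\lambda_i$ from the lemma such that also

$$\int_{\Omega\cap\partial(\lambda_iB_i)}|G|^2\le Cr_i^{-1}\int_{\Omega\cap2B_i}|G|^2 .$$

For wet $i$ take $\lambda_i=\frac32$.

Define the cells $C_i:=\lambda_iB_i\setminus\bigcup_{j<i}\lambda_jB_j$. For $i<j$, let $F_{ij}$ be the flux of $v$ from $C_i$ into $C_j$. The common boundary lies in $\partial(\lambda_iB_i)$, and $F_{ij}=0$ unless $i\sim j$ and both are dry. By the divergence theorem,

$$m_i:=\int_{C_i}\operatorname{div}v=\sum_{j>i}F_{ij}-\sum_{j<i}F_{ji}.$$

For dry $i$ we define the pipe radius

$$\rho_i:=\epsilon+p_ir_i^{2-d}\le(\eta+\kappa)r_i .$$

The choice of $\lambda_i$ gives

$$F_{ij}^2\le Cr_i^2a_i\quad(d=2),\qquad F_{ij}^2\le C\rho_i^4r_i^{-1}b_i+Cr_i^3a_i\quad(d=3).\tag{5}$$

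If $a_i\neq0$, then $\rho_i\ge\eta r_i/2$. In both dimensions it follows that

$$F_{ij}^2\,r_i\,\rho_i^{-d-1}\le Cb_i+C_\eta a_i.\tag{6}$$

**Step 5: The velocity.** All indices in this step are dry. Let $\Theta_{ij}$ be the convolution of $\omega_{\rho_i}$ with the unit tangent measure of $\Gamma_{ij}$. Then

$$\operatorname{div}\Theta_{ij}=\omega_{\rho_i}(\cdot-y_i)-\omega_{\rho_i}(\cdot-y_j),\qquad\int|\nabla\Theta_{ij}|^2+\rho_i^{-2}|\Theta_{ij}|^2\le Cr_i\rho_i^{-d-1}.$$

Thus $\operatorname{div}\sum_{i<j}F_{ij}\Theta_{ij}=\sum_i\sigma_i$, where

$$\sigma_i:=\sum_{j>i}F_{ij}\,\omega_{\rho_i}(\cdot-y_i)-\sum_{j<i}F_{ji}\,\omega_{\rho_j}(\cdot-y_i).$$

This function has integral $m_i$. It is supported in the junction ball $B(y_i,\hat\rho_i)$, where $\hat\rho_i:=\max_{j\sim i}\rho_j$. For small $\eta$ and $\kappa$, the junction ball and the pipes $\operatorname{supp}\Theta_{ij}$ lie in $D_i$.

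Bogovskiĭ's theorem provides $z_i\in H_0^1(B(y_i,\hat\rho_i))^d$ and $w_i\in H^1_0(D_i)^d$ with

$$\operatorname{div}z_i=m_i\omega_{\hat\rho_i}(\cdot-y_i)-\sigma_i,\qquad\operatorname{div}w_i=\chi_{C_i}\operatorname{div}v-m_i\omega_{\hat\rho_i}(\cdot-y_i).$$

By (6), both right-hand sides have squared $L^2$ norm at most $\sum_{j\sim i}(Cb_j+C_\eta a_j)$. We define

$$u_\epsilon:=u-v+\sum_{i<j}F_{ij}\Theta_{ij}+\sum_i(z_i+w_i).$$

The divergences cancel, so $u_\epsilon\in U$. Bounded overlap, (4) and (6) give

$$\limsup_{\epsilon\searrow0}\|\nabla(u_\epsilon-u)\|_{L^2}^2\le C\eta.\tag{7}$$

**Step 6: The phase field.** Let $W:=\bigcup_{\rm wet}4\Lambda KB_i$. Let $A$ be the union of $O_h$, $W$, the junction balls and, if $d=3$, the pipes. By (2), the pipes and junctions contribute at most

$$C\sum_{\rm dry}r_i^{d-2}\rho_i\le C\sum_{\rm dry}p_i+C\epsilon(h^{-2}+\ell^{-1})\le C\eta+o(1)$$

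to $\mathcal G_\epsilon(q_\epsilon^A)$.

A wet index $i$ contributes only if $5\Lambda KB_i$ contains a point of $\Omega\setminus(O_h\cup W)$. Then $MB_i\cap O=\emptyset$, and this point lies in a dry ball $B_j\subset6\Lambda KB_i$. Either $p_i>\kappa r_i^{d-1}$, or $E$ fills half of $\Omega\cap B_i$ while $S$ fills half of $\Omega\cap B_j$. In the second case we use the relative isoperimetric inequality in $D(x_i,6\Lambda Kr_i)$. In both cases $r_i^{d-1}\le CP(E;\Omega\cap MB_i)$. By (1), these balls together contribute at most $C\eta$.

Concerning volume, each ball of $W$ that is not contained in $O_h$ satisfies $MB_i\cap O=\emptyset$ and $r_i^d\le C(|E\cap B_i|+hp_i)$. The pipes and junctions have volume at most $Ch\sum_{\rm dry} r_i^{d-2}\rho_i$. Altogether,

$$\limsup_{\epsilon\searrow0}\mathcal G_\epsilon(q_\epsilon^A)\le c_0P_\Omega(E)+C\eta,\qquad\limsup_{\epsilon\searrow0}\|q_\epsilon^A-(2\chi_E-1)\|_{L^1}\le C\eta.\tag{8}$$

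It remains to estimate $u_\epsilon$ outside $A$. There $u-v=G$ and $z_i=0$. If $\zeta\not\equiv1$ on $2B_i$, then $D_i\subset W$, so $w_i$ vanishes outside $A$. For the other indices, $\operatorname{div}v=-\operatorname{div}G$ in $\Omega\cap C_i$. Hence $m_i^2\le Cr_i^da_i$ and $\int|w_i|^2\le C_\eta\ell^2a_i$. For $d=2$, (5) gives the same bound for $\int|F_{ij}\Theta_{ij}|^2$. By (4),

$$\int_{\Omega\setminus A}|u_\epsilon|^2\le C_\eta\ell^2\sum_{\rm dry}a_i=o(\epsilon^{2s+1}).\tag{9}$$

These bounds also show that, outside $A$, the field $u_\epsilon$ is supported within a distance $C_1\ell$ of $\partial\Omega$.

In case (a) the sum in (9) vanishes, and we take $\varphi_\epsilon:=q_\epsilon^A$. In case (b), let $\varphi_\epsilon$ be the maximum of $q_\epsilon^A$ and

$$-1+\eta^2\min\big\{1,\ \big(2-\operatorname{dist}(\cdot,\partial\Omega)/(C_1\ell)\big)_+\big\}.$$

The latter function has energy at most $C(\eta^2\ell/\epsilon+\eta^4\epsilon/\ell)\le C\eta$, so (8) persists. By (9) and (i),

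$$\int_\Omega\alpha_\epsilon(\varphi_\epsilon)|u_\epsilon|^2\le\alpha_\epsilon(-1+\eta^2)\,o(\epsilon^{2s+1})\to0 .$$

In view of (7) and (8), a diagonal argument with $\eta\to0$ completes the proof. □

## 6 Identification of the Wall Energy

In this section $d=3$. We want to transplant the boundary layer of one sequence into another. An ordinary cut-off would create a divergence in the porous medium, and the cost of removing it is not controlled for general $\alpha_\epsilon$. We therefore cut off by composition.

Fix a small $\delta>0$. For $x\in\partial\Omega$ and $r<r_0$ put

$$B:=B(x,r),\quad B':=(1-\delta)B,\quad B'':=(1-\delta+\delta^2)B,\quad B^*:=\Omega\cap\Lambda B .$$

Let $\chi\in C_c^\infty(B'';[0,1])$ satisfy $\{\chi=1\}=\overline{B'}$. We obtain it by rescaling a function that depends only on $\delta$. For $p$ in the ball $Y$ of (L2), define

$$\Psi_p(y):=p+\chi(y)(y-p),\qquad T_pw:=(\operatorname{adj}D\Psi_p)\,w\circ\Psi_p .$$

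Then $\Psi_p$ maps $\Omega$ into $B^*$. We have $T_pw=w$ in $B'$ and $T_pw=0$ outside $B''$. By (L2), the compact set

$$Q:=\{\Psi_p(y):p\in Y,\ y\in\overline\Omega\cap\overline B\setminus B'\}$$

is contained in $B^*\cup\partial B'$.

**Lemma 4** *For Borel functions $F\ge0$ on $\Omega$ and sets $E\subset\Omega$ of finite perimeter,*

$$\frac1{|Y|}\int_Y\int_{\Omega\cap B\setminus B'}F\circ\Psi_p\,dy\,dp\le C_\delta\int_{Q\cap\Omega}F,\qquad\frac1{|Y|}\int_YP_\Omega(\Psi_p^{-1}E)\,dp\le C_\delta P(E;B^*).\tag{10}$$

*If $w\in H^1(\Omega)$, then for a.e. $p$ we have $w\circ\Psi_p\in H^1(\Omega)$, and the chain rule holds. If $w$ is a solenoidal $H^1$ field, then so is $T_pw$ for a.e. $p$, and*

$$|T_pw|\le C_\delta|w|\circ\Psi_p,\qquad|\nabla T_pw|\le C_\delta\big(|\nabla w|+|w|/r\big)\circ\Psi_p.\tag{11}$$

*Proof* There is $\tau=\tau(\delta)>0$ such that $|D\Psi_p-I|\le\frac12$ on $(1-\delta+\tau)B$. On this ball $\Psi_p$ is bi-Lipschitz, and we change variables in $y$. Outside it we have $1-\chi\ge c_\delta$, and we change variables in $p$. This proves the first inequality.

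Now approximate $w$ in $H^1$, and $\chi_E$ strictly in $BV(B^*)$, by smooth functions with summable errors. By the first inequality, for a.e. $p$ the compositions converge in $H^1$ and in $L^1$, respectively. This gives the chain rule and, with Fatou's lemma, the second inequality. Piola's identity $\operatorname{div}T_pw=\det D\Psi_p\,(\operatorname{div}w)\circ\Psi_p$ passes to the limit. Finally, (11) follows from $|D\Psi_p|+r|D^2\Psi_p|\le C_\delta$. □

*Proof of Theorem 1*

**Step 1: The density and the lower bound.** Let $N\subset\mathbb N$ be infinite. A *test sequence along $N$* is a sequence $(\varphi_n',u_n')_{n\in N}$ in $\Phi\times U$ that converges, as in Lemma 1, to a sharp pair $(E',u')$ and a finite measure $\nu$. For such a sequence put

$$\theta_\nu:=\min\Big\{1,\ \frac1{\gamma c_0}\frac{d\nu}{d\mathcal H|_{\partial\Omega}}\Big\}\ \text{ on }\Sigma_{E'},\qquad\theta_\nu:=1\ \text{ elsewhere on }\partial\Omega.$$

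Let $\theta_N$ be the essential infimum of all these functions and the constant $1$. It is the pointwise infimum of a countable subfamily. If $N'\setminus N$ is finite, then $\theta_{N'}\le\theta_N$.

Choose nested infinite sets $N_k$ with

$$\int\theta_{N_{k+1}}\le\inf_{N'\subset N_k}\int\theta_{N'}+\frac1k,$$

and let $N$ be a diagonal set. For infinite $N'\subset N$ we then have $\int\theta_N\le\int\theta_{N'}+1/k$ for all $k$. Hence

$$\theta_{N'}=\theta_N\quad\text{a.e., for every infinite }N'\subset N.\tag{12}$$

Set $\theta:=\theta_N\chi_{Z_g}$. Every sequence along $N$ with bounded energy has a subsequence that is a test sequence. So Lemma 1 and (12) give the lower bound $J_0^\theta$ along $N$.

**Step 2: A local construction.** Fix a sharp pair $(E,u)$, and put $Z:=\Sigma_E\cap\operatorname{supp}g\cap\{\theta<1\}$. For a.e. $x\in Z$, the countable subfamily contains a test sequence with $\theta_\nu(x)<\min\{1,\theta(x)+\delta\}$. In particular $x\in\Sigma_{E'}$.

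After discarding a null set, we may assume that the boundary graph is differentiable at $x$ and that, as $r\to0$,

$$\frac{\mathcal H(\partial\Omega\cap\overline B)}{\pi r^2}\to1,\qquad\frac{\nu(\overline B)}{\pi r^2}\to\gamma c_0\theta_\nu(x),\qquad\frac1{\pi r^2}\int_{Z\cap B}\theta\to\theta(x).$$

For small $r$ this gives

$$\nu(\overline B)\le\gamma c_0\int_{Z\cap B}\theta+C\delta r^2,\qquad(\nu+\mathcal H|_{\partial\Omega})\big(\overline B\setminus(1-2\delta)B\big)\le C\delta r^2.\tag{13}$$

We may also assume that

$$\nu(B^*)+P(E;B^*)+\frac{|(E\cup E')\cap B^*|}r+\int_{B^*}|\nabla u|^2+\frac{|u|^2+|u'|^2}{r^2}=o(r^2).\tag{14}$$

Indeed, finite measures carried by $\Omega$ are singular with respect to $\mathcal H|_{\partial\Omega}$, and $E\cup E'$ has density zero at a.e. point of $\Sigma_E\cap\Sigma_{E'}$. The last term is then controlled by Poincaré's inequality and Lemma 1.

We use only radii with $\nu(\partial B')=0$. For them $\nu(Q)=o(r^2)$. In the rest of this step $\delta$ is fixed, and $n\to\infty$ before $r\to0$.

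By (10), (11), (14) and Chebyshev's inequality, there is $p\in Y\setminus E$ such that $v:=T_pu$ and $\hat E:=\Omega\cap\Psi_p^{-1}E$ satisfy

$$\int_\Omega|\nabla v|^2+P_\Omega(\hat E)=o(r^2).\tag{15}$$

Here $\hat E\subset B$, and $v=0$ a.e. outside $\hat E$.

For large $n$ we have $\varphi_n'\le0$ on at least half of $Y$. In the same way we therefore find $p_n\in Y$ with $\varphi'_n(p_n)\le0$ and

$$\limsup_n\int_{\Omega\cap B\setminus B'}\Big(e_{\epsilon_n}(\varphi_n',u_n')+\frac{|u_n'|^2}{r^2}\Big)\circ\Psi_{p_n}=o(r^2).\tag{16}$$

Take $\xi\in C_c^\infty(B;[0,1])$ with $\xi=1$ on $B''$, and put

$$\phi_n:=-1+\xi\,(1+\varphi_n'\circ\Psi_{p_n}),\qquad v_n:=T_{p_n}u'_n .$$

Since the phase field and the velocity are composed with the same map, (11) yields

$$\alpha_{\epsilon_n}(\phi_n)|v_n|^2\le C_\delta\big(\alpha_{\epsilon_n}(\varphi_n')|u_n'|^2\big)\circ\Psi_{p_n}.$$

In $B\setminus B''$ we have $\psi(\phi_n)\le\psi(\varphi'_n(p_n))$ and $|\nabla\phi_n|\le|\nabla\xi|$. Thus (16) gives

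$$\limsup_n\int_\Omega e_{\epsilon_n}(\phi_n,v_n)\le\nu(\overline B)+o(r^2).\tag{17}$$

We next correct the boundary values. The field $z_n:=v-v_n$ is solenoidal, and its trace is supported in the ring $\partial\Omega\cap\overline{B''}\setminus B'$. By differentiability at $x$, for small $r$ this ring is within $C\delta^2r$ of the circle of radius $(1-\delta)r$ in the tangent plane. Likewise, that circle is within $\delta^2r$ of $\partial\Omega$. So the ring is covered by a chain of at most $C\delta^{-2}$ balls $B(y_j,\rho)$ following the circle, where

$$y_j\in\partial\Omega,\qquad \rho=C\delta^2r,\qquad |y_j-y_{j+1}|\le\rho .$$

Put $R:=\bigcup_jD(y_j,2\rho)$ and $A:=\bigcup_jB(y_j,2\Lambda\rho)$. For small $\delta$ we have $R\subset A\Subset B\setminus(1-2\delta)\overline B$. Consecutive domains of $R$ overlap in volume at least $c\rho^3$. Hence Bogovskiĭ's theorem holds on $R$ with a constant $C_\delta$, see [13, Theorem III.3.1].

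Let $0\le\zeta\le1$ equal one on $\bigcup_j B(y_j,\rho)$, vanish outside $\bigcup_jB(y_j,2\rho)$, and satisfy $|\nabla\zeta|\le C/\rho$. Then

$$\int_R\nabla\zeta\cdot z_n=\int_{\partial\Omega}z_n\cdot\mathbf n=0 .$$

We subtract from $\zeta z_n$ a Bogovskiĭ solution for $\nabla\zeta\cdot z_n$. This gives a solenoidal field $w_n$ that vanishes outside $R$ and has the same trace on $\partial\Omega$ as $z_n$. By (13)–(16),

$$\limsup_n\int|\nabla w_n|^2\le\limsup_n\int_RC|\nabla z_n|^2+C_\delta r^{-2}|z_n|^2\le C\delta r^2+o(r^2).$$

Set $\hat\varphi_n:=\max\{\phi_n,q^A_{\epsilon_n}\}$ and $\hat u_n:=v_n+w_n$. For large $n$ this pair equals $(-1,0)$ outside $B$. The field $\hat u_n$ is solenoidal and has the trace of $v$. The correction $w_n$ lives where $\hat\varphi_n=1$, and $\mathcal G_{\epsilon_n}(q^A_{\epsilon_n})\le C\delta^{-2}\rho^2\le C\delta^2r^2$. For small $r$, (13) and (17) therefore give

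$$\limsup_n\int_\Omega e_{\epsilon_n}(\hat\varphi_n,\hat u_n)\le\gamma c_0\int_{Z\cap B}\theta+C\sqrt\delta\,r^2.\tag{18}$$

**Step 3: The upper bound.** By the Vitali–Besicovitch theorem, finitely many disjoint closed balls $\overline{B_i}$ from Step 2 cover $Z$ up to a set of measure $\delta$. We take their radii $r_i\le\delta$ so small that the left-hand sides of (14) and (15) are at most $\delta r_i^2$. Note that $\sum r_i^2\le C$. Put

$$\tilde E:=E\cup\bigcup_i\hat E^i,\qquad\tilde u:=u-\sum_iv^i .$$

This is a sharp pair for a new boundary datum $\tilde g$, which vanishes in the balls $B_i'$ and equals $g$ outside the balls $B_i$. We have $\Sigma_{\tilde E}\subset\Sigma_E$. Moreover $\theta=1$ a.e. on $\Sigma_E\cap\operatorname{supp}g\setminus Z$. Hence (13)–(15) imply

$$P_\Omega(\tilde E)+\mathcal H(\Sigma_{\tilde E}\cap\operatorname{supp}\tilde g)\le P_\Omega(E)+\int_{\Sigma_E\setminus Z}\theta+C\delta,\qquad\int_{\Omega\cap\bigcup_i B_i}|\nabla\tilde u|^2\le C\delta.\tag{19}$$

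Let $(\tilde\varphi_n,\tilde u_n)$ be given by Proposition 1(a) for this pair, and define

$$\varphi_n:=\max\{\tilde\varphi_n,\max_i\hat\varphi_n^i\},\qquad u_n:=\tilde u_n+\sum_i\hat u_n^i\in U .$$

Where $\varphi_n<1$ we have $\tilde u_n=0$. So the porous medium term of $(\varphi_n,u_n)$ is at most the sum of those of the pairs $(\hat\varphi_n^i,\hat u_n^i)$. By (18) and (19), the mixed terms in the Dirichlet integral are at most $C\sqrt\delta$ in the limit. Therefore

$$\limsup_n\int_\Omega e_{\epsilon_n}(\varphi_n,u_n)\le\frac\mu2\int_\Omega|\nabla u|^2+\gamma c_0P_\Omega(E)+\gamma c_0\int_{\Sigma_E}\theta+C\sqrt\delta .$$

The pairs $(\varphi_n,u_n)$ converge to $(E,u)$ outside $\bigcup_iB_i$, and this set has volume at most $C\delta$. The velocities are asymptotically bounded in $H^1$, uniformly in $\delta$. A diagonal argument with $\delta\to0$ yields a recovery sequence. □

## 7 Optimality of the Growth Condition

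We now construct boundary data with small inlets and outlets on many scales. Their total area is small. But they are too close together to be resolved by the diffuse interface, and so they raise the phase field along the whole wall.

**Lemma 5** *Let $s$ and $\Omega$ be as in Theorem 2. Let $0<h_{k+1}\le2^{-k-2}h_k$ and $0<a_k\le(2^{-k}h_k)^s$. For each large $k_0$ there are a datum $g\in H^s$ and a sharp pair $(E,u)$ with*

$$\Sigma_E=\{g=0\}\ \text{ up to null sets},\qquad|E|+P_\Omega(E)+\int_\Omega|\nabla u|^2\le C2^{-k_0},$$

*and with the following property. Suppose that $t\in(-1,1]$, $\epsilon_n\to0$ and $k=k(n)\to\infty$ satisfy*

$$16^kh_k/\epsilon_n\to0,\qquad16^{-k}a_k^2h_k\,\alpha_{\epsilon_n}(t)\to\infty.\tag{20}$$

*Then $\liminf_n J_{\epsilon_n}(\varphi_n,u_n)\ge J_0^{\vartheta(t)}(\varphi',u')$ whenever $(\varphi_n,u_n)\to(\varphi',u')$ in $X$.*

*Proof* **Step 1: The data.** Let $b(\tau)=e^{-1/(1-\tau)}$ for $\tau<1$, and $b=0$ otherwise. For a unit vector $e$, the field

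$$V_e(y):=(d-1)\,b(|y|^2)\,e+2b'(|y|^2)\big(|y|^2e-(y\cdot e)y\big)$$

is smooth, solenoidal and supported in the closed unit ball. Its zeros in the open ball satisfy $y\cdot e=0$ and $2|y|^2=(d-1)(1-|y|^2)^2$. They thus form an $\mathcal H$-null set. For $x\in\partial\Omega$, choose a unit vector $e_x$ with $e_x\cdot\mathbf n\ge c$ a.e. on $\partial\Omega\cap B(x,c)$.

For $k\ge k_0$ take a maximal $h_k$-separated subset of $\partial\Omega$. Choose $r_k\in(2^{-k-1}h_k,2^{-k}h_k)$ such that the spheres of radius $r_k$ around its points meet $\partial\Omega$ in null sets. Inductively, let $X_k$ consist of those points $x$ of this subset for which $\overline B(x,r_k)$ misses the closed balls selected in earlier generations. All selected balls are disjoint, and $\#X_k\le Ch_k^{1-d}$. Put

$$u^k:=a_k\sum_{x\in X_k}V_{e_x}\Big(\frac{\cdot-x}{r_k}\Big),\qquad u:=\sum_{k\ge k_0}u^k,\qquad E:=\Omega\cap\bigcup_{k\ge k_0}\bigcup_{x\in X_k}B(x,r_k),$$

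and let $g$ be the trace of $u$.

Generation $k$ contributes at most $C2^{-k}$ to the volume, the perimeter and the Dirichlet integral. For $m=0$ and $m=\lceil s\rceil$ we have

$$\|u^k\|_{H^m(\partial\Omega)}\le Ca_kr_k^{-m}2^{-k/2}.$$

Interpolation shows that $g\in H^s$. The series of characteristic functions defining $E$ converges in the $BV$ norm. Hence both $\Sigma_E$ and $\{g=0\}$ agree a.e. with the part of $\partial\Omega$ outside the balls.

A point of this part that does not belong to $\Delta_k:=\partial\Omega\cap\bigcup_{x\in X_k}B(x,h_k)$ lies within $2h_k$ of a ball of some generation $j<k$. Since $2h_k\le r_j$, the points arising from generation $j$ have measure at most $C2^{-j}$. For fixed $j$, their measure tends to zero as $k\to\infty$. By dominated convergence,

$$\mathcal H(\{g=0\}\setminus\Delta_k)\to0.\tag{21}$$

**Step 2: The trace of the phase field.** We may assume that $J_{\epsilon_n}(\varphi_n,u_n)$ is bounded, and constants may now depend on this bound and on the data. Write $\epsilon=\epsilon_n$, $\alpha=\alpha_{\epsilon_n}(t)$ and $\xi_n:=(t-\varphi_n)_+$. Then

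$$\|u_n\|_{L^2(\{\varphi_n<t\})}\le C\alpha^{-1/2},\qquad\|\nabla\xi_n\|_{L^2}\le C\epsilon^{-1/2}.$$

We claim that $\xi_n\to0$ in $L^1(\partial\Omega)$.

By (20), $\alpha\epsilon\to\infty$. The trace inequality for $\xi_n\min\{|u_n|,1\}^2$ gives

$$\int_{\partial\Omega}\xi_n\min\{|g|,1\}^2\le C\int_{\{\varphi_n<t\}}|u_n|\big(1+|\nabla\xi_n|+|\nabla u_n|\big)\le C(\alpha\epsilon)^{-1/2}\to0 .$$

Since $0\le\xi_n\le2$, this proves the claim on $\{g\ne0\}$.

There is $c_1>0$ such that $g\cdot\mathbf n\ge ca_k$ on $\partial\Omega\cap B(x,2c_1r_k)$ for $x\in X_k$. Let $\zeta$ be a sum of standard cut-off functions, supported in these balls and equal to one on the balls $B(x,c_1r_k)$. Then $\int|\nabla\zeta|^2\le C/h_k$. Using $\operatorname{div}u_n=0$ and $h_k\le\epsilon$, we find

$$ca_k\sum_{x\in X_k}\int_{\partial\Omega\cap B(x,c_1r_k)}\xi_n\le\int_{\partial\Omega}\zeta\xi_n\,g\cdot\mathbf n=\int_{\{\varphi_n<t\}}u_n\cdot\nabla(\zeta\xi_n)\le C(\alpha h_k)^{-1/2}.$$

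Next we compare $\xi_n$ with its mean over $D(x,h_k)$. Since $(h_k/r_k)^{d-1}\le C4^k$, the trace and Poincaré inequalities give

$$\int_{\partial\Omega\cap B(x,h_k)}\xi_n\le C4^k\Big(\int_{\partial\Omega\cap B(x,c_1r_k)}\xi_n+\int_{D(x,h_k)}|\nabla\xi_n|\Big).$$

The domains $D(x,h_k)$ have bounded overlap and total volume at most $Ch_k$. Summing, we obtain

$$\int_{\Delta_k}\xi_n\le C4^k\Big(a_k^{-1}(\alpha h_k)^{-1/2}+(h_k/\epsilon)^{1/2}\Big),$$

which tends to zero by (20). Together with (21) this proves the claim.

**Step 3: The energy.** By Lemma 1 the limit is a sharp pair $(E',u')$. Put $\tau:=\vartheta(t)$ and $W_n:=\vartheta(\varphi_n)$, so that $W_n\to\chi_{E'}$ in $L^1$. Young's inequality gives

$$\frac1{c_0}\mathcal G_{\epsilon_n}(\varphi_n)\ge\int_\Omega|\nabla W_n|=\int_\Omega|\nabla(W_n-\tau)_+|+\int_\Omega|\nabla(\tau-W_n)_+| .$$

The lower limit of the first term on the right is at least $(1-\tau)P_\Omega(E')$. By Step 2, the trace of $(\tau-W_n)_+$ tends to zero in $L^1$. Extending this function by zero, we see that the lower limit of the second term is at least

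$$\tau P(\Omega\setminus E';\mathbb R^d)=\tau P_\Omega(E')+\tau\mathcal H(\Sigma_{E'}).$$

The remaining terms of $J_{\epsilon_n}$ are nonnegative or lower semicontinuous. □

*Proof of Theorem 2* Lemma 1 and Proposition 1(b) show that (i) implies (ii). By the compactness in Lemma 1, (ii) implies (iii).

Suppose that (i) fails at some $t>-1$. Choose $\epsilon_k$ with

$$\epsilon_{k+1}\le2^{-k-2}\epsilon_k,\qquad \epsilon_k^{2s+1}\alpha_{\epsilon_k}(t)\ge2^{k^2}.$$

Put $h_k:=2^{-5k}\epsilon_k$ and $a_k:=(2^{-k}h_k)^s$. Then (20) holds with $k(n)=n$. Take $f=0$, and take $g$ from Lemma 5.

Every admissible solid has volume at least $\frac12(1-\beta)|\Omega|$. Lemmas 1 and 5 and the isoperimetric inequality in $\mathbb R^d$ therefore give

$$\liminf_k\min J_{\epsilon_k}\ge\inf J_0^{\vartheta(t)}\ge c\,\vartheta(t)\big((1-\beta)|\Omega|\big)^{(d-1)/d}.$$

The right-hand side is positive and independent of $k_0$. For large $k_0$, the pair $(E,u)$ of Lemma 5 satisfies the volume constraint, so $\inf J_0\le C2^{-k_0}$. Thus (iii) fails. □

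*Proof of Theorem 3* Let $h_k:=2^{-k^2}$, and define $k=k(\epsilon)$ by $h_{k-3}\le\epsilon<h_{k-4}$. Then $16^kh_k/\epsilon\le2^{9-2k}$.

For $\overline\alpha_\epsilon=\epsilon^{-p}$ take $a_k:=(2^{-k}h_k)^s$. This gives

$$16^{-k}a_k^2h_k\overline\alpha_\epsilon\ge2^{(p-2s-1)k^2-O(k)}\to\infty .$$

For $\overline\alpha_\epsilon=e^{1/\epsilon}$ take $a_k:=(2^{-k}h_k)^k$. Then the series for $u$ converges in every $C^m(\mathbb R^d)$, and

$$16^{-k}a_k^2h_k\overline\alpha_\epsilon\ge2^{-O(k^3)}\exp\big(2^{(k-4)^2}\big)\to\infty .$$

In both cases (20) holds for every $t<t_0$, along every sequence $\epsilon_n\to0$. Letting $t\nearrow t_0$ in Lemma 5, we obtain the lower bound $J_0^{\vartheta(t_0)}$. If $t_0=1$, the upper bound is Proposition 1(a).

Now let $d=3$. We construct a test sequence for the pair $(E,u)$ of Lemma 5. Let $m=m(\epsilon)$ be the first index $m\ge k_0$ with $mr_m<\epsilon$. Then $m\to\infty$ and $r_m=o(\epsilon)$. Let $A$ be the union of the balls of the generations $j<m$, and put

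$$\varphi_\epsilon:=\max\Big\{q_\epsilon^A,\ q\Big(\arccos t_0+\frac{(\operatorname{dist}(\cdot,\partial\Omega)-r_m)_+}\epsilon\Big)\Big\}.$$

Then $\varphi_\epsilon\to2\chi_E-1$ in $L^1$. We have $\varphi_\epsilon\ge t_0$ on $E$, so $\alpha_\epsilon(\varphi_\epsilon)|u|^2=0$.

The Ginzburg–Landau density of the second function in the maximum converges weakly to $c_0\vartheta(t_0)\mathcal H|_{\partial\Omega}$. For $j<m$ we have $\epsilon\le jr_j$, so the balls of generation $j$ cost at most $Cj^22^{-j}$. This bound is summable in $j$. Hence every limit of the densities of $q^A_\epsilon$ is at most $c_0\mathcal H$ on the union of the spheres, which does not charge $\partial\Omega$.

Every limit measure $\nu$ of $(\varphi_\epsilon,u)$ therefore satisfies $\theta_\nu\le\vartheta(t_0)$ on $\Sigma_E=\{g=0\}$. By (12), each density constructed in the proof of Theorem 1 is at most $\vartheta(t_0)$. Combined with the lower bound, this shows that every sequence $\epsilon_n\to0$ has a subsequence with Γ-limit $J_0^{\vartheta(t_0)}$. Hence the whole family converges. □

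*Proof of Corollary 1* If $\mathcal H(Z_g)=0$, then $\mathcal H(\Sigma_E\cap\operatorname{supp}g)=0$ for every sharp pair. The Γ-convergence then follows from Lemma 1 and Proposition 1(a). In the other case it is part of Theorem 2.

By Lemma 1, minimizers converge along subsequences in $X$ to a minimizer of $J_0$, and the minimal values converge. We conclude as in [14]. The porous medium term, the Dirichlet integral and the Ginzburg–Landau energy each satisfy their own lower bound, and their sum converges to the sum of these bounds. So the Dirichlet integrals converge, which gives strong convergence in $H^1$. □
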